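# ONE-PARAMETRIC SCHEMES FOR CONVEX PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS: THE ORACLE COST OF MATCHING THE GLOBAL OPTIMUM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We compare relaxations of a mathematical program with complementarity constraints (MPCC) by the number of convex subproblems needed to find a relaxed point whose value is at most the global optimum. The data are convex, the $m$ complementarity pairs are affine with $r_i+s_i\le1$, and only subproblems are counted. Write $\tau=(1-b^2)/4$ with $0<b<1$. For the aggregated constraint $r^Ts\le m\tau$ we find the exact exponential rate in $m$; it is of order $b^2$. For Scholtes' constraints $r_is_i\le\tau$, met up to a relative tolerance $\varepsilon$, the rate is of order $b^2/\varepsilon$ whenever $\sqrt b\le\varepsilon\le1/8$. With no tolerance it lies between the orders $b^{3/2}$ and $b$, so the two schemes are exponentially far apart for small $b$. The gap between $b^{3/2}$ and $b$ is left open in the worst case. For planted instances with many independent blocks, we show that the exponent $3/2$ in our bound on the success probability is sharp up to a logarithm.

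**KEYWORDS:** complementarity constraints, regularisation scheme, global optimisation, oracle complexity, relative entropy.

**MSC:** 90C33, 90C60, 90C26.

**RESUMEN**

Se cuenta cuántos subproblemas convexos hacen falta para hallar un punto relajado cuyo valor no supere el óptimo global de un MPCC con datos convexos y $m$ pares afines tales que $r_i+s_i\le1$. Sea $\tau=(1-b^2)/4$. Para la restricción agregada se obtiene la tasa exponencial exacta, de orden $b^2$. Para el esquema de Scholtes con tolerancia relativa $\varepsilon$, la tasa es de orden $b^2/\varepsilon$ si $\sqrt b\le\varepsilon\le1/8$. Sin tolerancia, queda entre los órdenes $b^{3/2}$ y $b$.

**PALABRAS CLAVE:** restricciones de complementariedad, regularización, optimización global, complejidad de oráculo.

## 1. INTRODUCTION

We consider the program

$$(\mathcal P):\quad \min f(x)\quad s.t.\quad x\in\mathcal M=\{x\in X\mid r_i(x)s_i(x)=0,\ i=1,\dots,m\},\tag{1.1}$$

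where

$$X=\{x\in\mathbb R^n\mid g(x)\le0,\ r(x)\ge0,\ s(x)\ge0,\ r(x)+s(x)\le e\}$$

and $e=(1,\dots,1)$. Throughout, $f$ and the components of $g$ are convex, $r$ and $s$ are affine, $X$ is compact and $\mathcal M\ne\emptyset$. The optimal value is $f^*$. The inequality $r+s\le e$ is a normalisation: if the feasible set is bounded, it becomes redundant after scaling and can be appended.

Two basic relaxations of $\mathcal P$ are the scheme of Scholtes [15],

$$(\mathcal R^S_\tau):\quad\min f(x)\quad s.t.\quad x\in X,\quad r_i(x)s_i(x)\le\tau,\ i=1,\dots,m,\tag{1.2}$$

and its aggregated form

$$(\mathcal A_\tau):\quad\min f(x)\quad s.t.\quad x\in X,\quad r(x)^Ts(x)\le m\tau.\tag{1.3}$$

Both are convex programs for $\tau\ge1/4$, and both equal $\mathcal P$ for $\tau=0$.

Bouza, Quintana and Still [7] compare seven schemes, including (1.2) and the equality version of (1.3). Under regularity assumptions they obtain the same orders of convergence for all of them, up to a change of parameter. Other comparisons deal with the stationarity of limit points [12] and with the effect of inexact solutions on it [13]. These results do not measure how much of the combinatorial difficulty of $\mathcal P$ a scheme removes.

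To measure it, we count the convex subproblems needed to find a point of the relaxed set with $f(x)\le f^*$. Put

$$\tau=\frac{1-b^2}{4},\qquad 0<b<1.$$

Thus $b^2$ is the relative improvement over the bound $r_is_i\le1/4$, which holds on all of $X$. We call $x\in X$ an *$\varepsilon$-solution* of $\mathcal R^S_\tau$ if

$$f(x)\le f^*,\qquad\sum_{i=1}^m\big(r_i(x)s_i(x)-\tau\big)_+\le\varepsilon\,m\,(1/4-\tau).\tag{1.4}$$

The closest earlier result is due to Brakensiek and Guruswami [8]. For linear programs with binary variables, which is the case $r+s=e$, their random walk finds a $0$-solution in time $(1+b)^m$, up to a polynomial factor. In the other direction, a counting argument in the style of [11] gives a lower bound of about $\exp(b^2m/2)$ for small $b$. Oracle bounds for exact integrality are given in [5, 6].

Our goal is to determine what happens between the exponents $b$ and $b^2$. Up to factors polynomial in $m$ and $1/b$, we prove the following.

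1. Problem $\mathcal A_\tau$ takes $\exp(mI(b))$ subproblems for every $\tau\in(0,1/4)$. The function $I(b)=b^2/2+O(b^4)$ is defined in (2.3).
2. For $0\le\varepsilon\le1/8$ and $m\ge b^{-1/2}$, the number of subproblems needed for an $\varepsilon$-solution of $\mathcal R^S_\tau$ lies between
$$\exp\Big(\frac{c\,b^2m}{\max\{\varepsilon,\sqrt b\}}\Big)\qquad\text{and}\qquad\exp\Big(\frac{C\,b^2m}{\max\{\varepsilon,b\}}\Big).$$

The second statement is the main result. Its two exponents have the same order when $\varepsilon\ge\sqrt b$, which requires $\tau$ to be near $1/4$. In particular, an algorithm that may violate $\sqrt b\,m$ constraints lowers the exponent $bm$ of [8] to order $b^{3/2}m$. No algorithm does better, whether or not it uses this allowance. Our upper bounds count subproblems only, and the remaining computations take exponential time.

For $\varepsilon=0$ we do not determine the worst-case order, but we prove two further results. First, every probability measure on $\{-1,1\}^m$ can be given bias at least $b\le1/2$ in all coordinates at an entropy cost $O(b^{3/2}\log(1/b)\,m)$. This makes the exponent $3/2$ sharp for planted instances with independent blocks, in the sense of Corollary 4.1. Second, on sign-symmetric instances the exponent is $2$, up to a logarithm.

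Section 2 describes the model. Section 3 contains the lower bounds and Section 4 the upper bounds, together with their consequences for the other schemes of [7]. The entropy estimate is proved in Appendix A.

We write $\mathcal V=\{-1,1\}^m$, and $\bar\nu$ for the mean of a probability measure $\nu$ on $\mathcal V$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 2. PRELIMINARIES

### 2.1. Convex subproblems

For $z\in\mathbb R^m$ let

$$v(z)=\min\{f(x)\mid x\in X,\ 2r(x)\le e+z,\ 2s(x)\le e-z\},$$

with $\min\emptyset=+\infty$. The function $v$ is convex and is infinite outside $[-1,1]^m$. The vertices $\xi\in\mathcal V$ correspond to the branches of $\mathcal M$, so $f^*=\min_{\mathcal V}v$. If $x$ is feasible in the definition of $v(z)$, then

$$r_i(x)s_i(x)\le\frac{1-z_i^2}{4},\qquad\min\{r_i(x),s_i(x)\}\le\frac{1-|z_i|}{2}.\tag{2.1}$$

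**Definition 2.1. (Call)** *A call specifies a nonempty compact convex set $D\subset\mathbb R^m$. The solver returns $v_D=\min_Dv$, a minimising pair $(x,z)$ if $v_D<\infty$, and a vector $\theta\ne0$ such that*

$$v(w)<v_D\quad\Longrightarrow\quad\theta^Tw\le\min_{z\in D}\theta^Tz.\tag{2.2}$$

A call thus solves one convex program and returns a dual certificate. The vector $\theta$ exists because $D$ and $\{v<v_D\}$ are disjoint convex sets. An algorithm sees the instance only through calls.

Let $N^S(m,\tau,\varepsilon)$ be the least number of calls with which a randomised algorithm finds an $\varepsilon$-solution of $\mathcal R^S_\tau$ with probability at least $1/2$, for every instance and every valid solver. Define $N^A(m,\tau)$ in the same way for the task of finding a feasible point of $\mathcal A_\tau$ with $f(x)\le f^*$. All our algorithms will be deterministic.

**Definition 2.2. (Planted instance)** *Let $K_0\subset[-1,1]^m$ be nonempty, compact and convex, and let $\xi\in\mathcal V$. The planted instance has $n=m$ and*

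$$f=0,\qquad r(x)=\frac{e+x}2,\qquad s(x)=\frac{e-x}2,\qquad X=K_\xi:=\operatorname{conv}(K_0\cup\{\xi\}).$$

In such an instance $x=z$, equality holds in (2.1), and $v$ is $0$ on $K_\xi$ and infinite elsewhere.

### 2.2. Relative entropy

For probability measures on a finite set, let $H(\nu|\mu)=\sum\nu\log(\nu/\mu)$. We use three standard facts, see [9].

- $H(\cdot|\mu)$ is convex, and it is continuous on the measures supported in the support of $\mu$.
- $H(\nu|\mu)\ge2(\nu(E)-\mu(E))^2$ for every event $E$ (Pinsker's inequality).
- If $\mu$ is a product, then $H(\nu|\mu)$ is at least the sum of the relative entropies of the marginals (superadditivity).

The relative entropy of a random sign with mean $t$, with respect to a fair sign, is

$$I(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}.\tag{2.3}$$

It is a convex increasing function of $t^2$, and $t^2/2\le I(t)\le t^2$.

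If $\nu_t=(1+th)\nu$ with $E_\nu h=0$, then differentiation gives

$$\frac{d^2}{dt^2}H(\nu_t|\mu)\Big|_{t=0}=E_\nu h^2.\tag{2.4}$$

**Lemma 2.1.** *For every probability measure $\nu$ on $\mathcal V$ and every $\theta\ne0$,*

$$\nu\{\xi\mid\theta^T\xi>\theta^T\bar\nu-b\|\theta\|_1\}\ge b/3.$$

*Proof:* The variable $U=\theta^T(\xi-\bar\nu)/\|\theta\|_1$ has mean $0$ and is at most $2$. If $q=\nu\{U>-b\}$, then $0\le2q-b(1-q)$. Hence $q\ge b/(2+b)\ge b/3$. □

## 3. LOWER BOUNDS FOR THE SCHEMES

We hide a random vertex behind the set of all means that are cheap in entropy. For the uniform measure, this set goes back to [11].

**Lemma 3.1.** *Let $\mu$ be a probability measure on $\mathcal V$, let $G\subset\mathbb R^m$ and let $p\ge0$. Suppose that $H(\nu|\mu)>p$ whenever $\bar\nu\in G$. Put $K_0=\{\bar\nu\mid H(\nu|\mu)\le p\}$ and draw $\xi$ from $\mu$. There are valid solvers for the planted instances such that every algorithm making at most $N$ calls outputs a point of $K_\xi\cap G$ with probability at most $(N+1)e^{-p}$.*

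*Proof:* The set $K_0$ is nonempty, compact, convex and disjoint from $G$. If a halfspace $T$ has $\mu(T)\ge e^{-p}$, then $\nu=\mu(\cdot\,|\,T)$ satisfies $H(\nu|\mu)=-\log\mu(T)\le p$, so $\bar\nu\in T\cap K_0$. Hence every halfspace disjoint from $K_0$ has measure less than $e^{-p}$.

Fix a default answer for each possible call $D$. If $D$ meets $K_0$, it consists of $v_D=0$, a point of $D\cap K_0$ and any $\theta\ne0$. This answer is valid for every $\xi$.

If $D$ does not meet $K_0$, the default answer consists of $v_D=\infty$ and a vector $\theta$ with $\max_{K_0}\theta^Tw<\min_D\theta^Tz$. It is valid unless $\xi$ lies in the halfspace $\{w\mid\theta^Tw\ge\min_D\theta^Tz\}$, which is disjoint from $K_0$. Let the solver give the default answer whenever it is valid.

Fix the random choices of the algorithm and run it on the default answers, for at most $N$ calls. This determines at most $N$ halfspaces. If the output belongs to $G$, add a halfspace that contains it and is disjoint from $K_0$. When $\xi$ avoids all these halfspaces, the true run equals the default run and its output is not in $K_\xi\cap G$. A union bound, averaged over the random choices, gives the result. □

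**Remark 3.1.** *The lemma remains true if a call may also minimise an arbitrary finite convex function $h$ over $K_\xi$. The default answer is a minimiser over $K_0$. It is valid unless $\xi$ lies in an open halfspace that contains $\{h<\min_{K_0}h\}$ and is disjoint from $K_0$.*

### 3.1. Case $\mathcal A_\tau$

**Theorem 3.1.** *For $0<\tau<1/4$ it holds that $N^A(m,\tau)\ge\frac12e^{mI(b)}-1$.*

*Proof:* On a planted instance, the aggregated constraint reads $\|z\|_2^2\ge b^2m$. Let $\mu$ be uniform. If $z=\bar\nu$ satisfies this constraint, superadditivity and Jensen's inequality give

$$H(\nu|\mu)\ge\sum_iI(z_i)\ge mI(b).$$

Apply Lemma 3.1 and let $p$ increase to $mI(b)$. □

### 3.2. Case $\mathcal R^S_\tau$

The uniform measure cannot distinguish the two schemes. We replace each fair sign by a chain of nearly equal signs whose means are slightly staggered. To move all these means away from zero, one must either shift the whole chain or open a gap in it. Both moves are expensive.

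For an integer $1\le L\le b^{-1/2}$, let $\xi^{(j)}\in\{-1,1\}^L$ have its first $j$ coordinates equal to $1$ and the others equal to $-1$, where $j=0,\dots,L$. Let $\lambda$ give these vectors the masses

$$\lambda_j=\frac b6\quad(0<j<L),\qquad\lambda_0=\lambda_L=\frac12-\frac{(L-1)b}{12}.$$

**Lemma 3.2.** *If a probability measure $\nu$ on $\{-1,1\}^L$ has $|\bar\nu_i|\ge b/2$ for all $i$, then $H(\nu|\lambda)\ge L^2b^2/72$.*

*Proof:* We may assume that $\nu$ is supported on the vectors $\xi^{(j)}$, with masses $\nu_j$. Its mean $z$ satisfies

$$z_1=1-2\nu_0,\qquad z_i-z_{i+1}=2\nu_i\quad(0<i<L),\qquad z_L=2\nu_L-1.$$

Suppose all the $z_i$ are positive. Then $z_L\ge b/2$, so

$$\nu_L-\lambda_L\ge\frac b4+\frac{(L-1)b}{12}\ge\frac{Lb}{12},$$

and Pinsker's inequality gives the claim. If all the $z_i$ are negative, the same argument applies to $\nu_0$.

Otherwise the nonincreasing sequence $z_i$ changes sign, so $\nu_i\ge b/2=3\lambda_i$ for some $0<i<L$. Write

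$$H(\nu|\lambda)=\sum_j\Big(\nu_j\log\frac{\nu_j}{\lambda_j}-\nu_j+\lambda_j\Big).$$

Every term is nonnegative, and it increases with $\nu_j$ for $\nu_j\ge\lambda_j$. The term with $j=i$ is therefore at least $\frac b2(\log3-\frac23)>b/5$. This exceeds $L^2b^2/72$, because $L^2b\le1$. □

**Theorem 3.2.** *Let $0<\tau<1/4$, $0\le\varepsilon\le1/8$ and $m\ge b^{-1/2}$. Then*

$$N^S(m,\tau,\varepsilon)\ge\frac12\exp\Big(\frac{b^2m}{4000\max\{\varepsilon,\sqrt b\}}\Big)-1.$$

*Proof:* Put $\eta=\max\{\varepsilon,\sqrt b\}$ and $L=\max\{1,\lfloor1/(8\eta)\rfloor\}$. Then

$$\frac1{16\eta}\le L\le b^{-1/2}\le m,\qquad L\varepsilon\le\frac18.$$

Let $\mu$ be the product of $\lfloor m/L\rfloor\ge m/(2L)$ copies of $\lambda$, with the remaining coordinates fixed at $1$.

Suppose that $z=\bar\nu$ satisfies the second inequality in (1.4). On a planted instance it reads

$$\sum_i(b^2-z_i^2)_+\le\varepsilon mb^2.$$

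Each coordinate with $|z_i|<b/2$ contributes more than $3b^2/4$. So there are at most $4\varepsilon m/3\le m/(6L)$ such coordinates, and at least $m/(3L)$ blocks contain none of them. By superadditivity and Lemma 3.2,

$$H(\nu|\mu)\ge\frac m{3L}\cdot\frac{L^2b^2}{72}\ge\frac{b^2m}{3456\,\eta}.$$

Lemma 3.1, with $p=b^2m/(4000\eta)$, completes the proof. □

## 4. UPPER BOUNDS FOR THE SCHEMES

### 4.1. Problem $\mathcal A_\tau$

Here a covering code is enough, as in the satisfiability algorithm of [10].

**Theorem 4.1.** *For $0<\tau<1/4$ it holds that $N^A(m,\tau)\le Cm^3e^{mI(b)}$. Consequently,*

$$\lim_{m\to\infty}\frac1m\log N^A(m,\tau)=I\big(\sqrt{1-4\tau}\big).$$

*Proof:* For $y\in\mathcal V$ let $D_y=\{z\in[-1,1]^m\mid y^Tz\ge bm\}$. Every $z\in D_y$ has $\|z\|_2^2\ge b^2m$. By (2.1), any point returned by the call $D_y$ is feasible for $\mathcal A_\tau$. If the sets called cover $\mathcal V$, the best returned point has value at most $f^*$.

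Let $j=\lceil(1+b)m/2\rceil$ and $t=2(j-1)/m-1$. Since $b-2/m\le t<b$, we have $mI(t)\le mI(b)+4$. For uniform $y$, a fixed vertex belongs to $D_y$ with probability

$$q\ge2^{-m}\binom mj\ge\frac{2^{-m}}m\binom m{j-1}\ge\frac{e^{-mI(t)}}{m(m+1)}.$$

The last step is the usual entropy estimate for binomial coefficients [9]. Since $2^me^{-m}<1$, some family of $\lceil m/q\rceil$ sets $D_y$ covers $\mathcal V$. The limit follows from Theorem 3.1. □

**Example 4.1.** *Take $\tau=\frac14-\frac1{4m}$ with $m\ge2$, so that $b=m^{-1/2}$. The optimum $f^*$ can be matched in $\mathcal A_\tau$ with $O(m^3)$ calls. Matching it in $\mathcal R^S_\tau$ takes at least $\frac12\exp(m^{1/4}/4000)-1$ calls.*

### 4.2. Problem $\mathcal R^S_\tau$

We use a cutting plane method on the vertices, following the centerpoint principle [6]. It needs a point that lies deep inside the set of surviving vertices and has few coordinates near zero.

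We find this point by maximising a potential with a kink at zero, an idea that goes back to Bang's solution of the plank problem [3]. Our potential levels off away from zero, which makes it cheaper but destroys its convexity. A trace inequality bounds the resulting number of bad coordinates.

**Lemma 4.1.** *Let $0<b\le1/4$ and $0\le\varepsilon\le1$, and put*

$$p=\frac{18000\,b^2m}{\max\{\varepsilon,b\}}+10.$$

*For every probability measure $\mu$ on $\mathcal V$ there is a probability measure $\nu\le e^p\mu$ such that $|\bar\nu_i|\ge2b$ for all but at most $\varepsilon m$ indices.*

*Proof:* Put $\beta=2b$. If $\varepsilon\ge b$, let $B=15\beta/\varepsilon$ and

$$\psi(t)=30\beta\Big(\sqrt{t^2+\beta^2}-\sqrt{t^2+B^2}\Big).$$

If $\varepsilon<b$, let $\psi(t)=30\beta\big(\sqrt{t^2+\beta^2}-2\big)$.

The second derivative of $\sqrt{t^2+a^2}$ is $a^2(t^2+a^2)^{-3/2}$. It lies in $(0,1/a]$ for all $t$, and it is at least $1/(3a)$ for $|t|\le a$. So in both cases, for $t\in[-1,1]$,

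$$\psi''(t)\ge10\cdot\mathbf 1_{\{|t|\le\beta\}}-2\varepsilon,\qquad-\frac\Delta m\le\psi(t)\le0,\tag{4.1}$$

where $\Delta=1800\,b^2m/\max\{\varepsilon,b\}$. Note that $p=10(\Delta+1)$.

Let $\nu$ maximise

$$F(\nu)=\sum_{i=1}^m\psi(\bar\nu_i)-H(\nu|\mu)$$

over the compact set of probability measures with $\nu\le e^p\mu$. Put $z=\bar\nu$ and $Z=\{i\mid|z_i|<\beta\}$. We must show that $|Z|\le\varepsilon m$.

**Step 1: the bound $e^p\mu$ is rarely attained.** From $F(\nu)\ge F(\mu)$ and (4.1) we get $H(\nu|\mu)\le\Delta$. Let $U=\{\xi\mid\nu(\xi)=e^p\mu(\xi)\}$. As $t\log t\ge-1$, we have $H(\nu|\mu)\ge p\,\nu(U)-1$. Hence $\nu(U)\le1/10$.

**Step 2: the variance outside $U$.** Let $z'$ be the mean of $\nu$ conditioned on $\mathcal V\setminus U$, and let

$$\Gamma=\sum_{\xi\notin U}\nu(\xi)(\xi-z')(\xi-z')^T.$$

If $\alpha_\pm=\nu\{\xi\notin U\mid\xi_i=\pm1\}$, then $\Gamma_{ii}=4\alpha_+\alpha_-/(\alpha_++\alpha_-)$. This number lies between $2\min\{\alpha_+,\alpha_-\}$ and $1$. For $i\in Z$ we have $|z_i|\le1/2$, so $\alpha_\pm\ge\frac14-\frac1{10}$. Therefore

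$$\operatorname{tr}\Gamma\le m,\qquad\Gamma_{ii}\ge\frac3{10}\quad(i\in Z).\tag{4.2}$$

**Step 3: the second order condition.** For $a\in\mathbb R^m$, put $h(\xi)=a^T(\xi-z')$ outside $U$ and $h=0$ on $U$. For small $|t|$ the measure $(1+th)\nu$ is admissible, and its mean is $z+t\Gamma a$. By maximality and (2.4),

$$\sum_i\psi''(z_i)(\Gamma a)_i^2\le a^T\Gamma a.$$

Let $P$ be the coordinate projection onto $Z$ and let $W=\Gamma^{1/2}P\Gamma^{1/2}$. With (4.1), the last inequality gives

$$10\,w^TWw\le\|w\|_2^2+2\varepsilon\,w^T\Gamma w\tag{4.3}$$

for every $w=\Gamma^{1/2}a$. In particular, (4.3) holds on the range of $W$.

**Step 4: the trace.** The range of $W$ has dimension at most $|Z|$. Summing (4.3) over an orthonormal basis of this range and using (4.2), we obtain

$$3|Z|\le10\sum_{i\in Z}\Gamma_{ii}=10\operatorname{tr}W\le|Z|+2\varepsilon m.$$

Thus $|Z|\le\varepsilon m$. □

**Theorem 4.2.** *Let $0<\tau<1/4$ and $0\le\varepsilon\le1$. A deterministic algorithm makes at most*

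$$\frac{Cm}{b}\exp\Big(\frac{18000\,b^2m}{\max\{\varepsilon,b\}}\Big)$$

*calls and finds $x\in X$ with $f(x)\le f^*$ such that, for all but at most $\varepsilon m$ indices,*

$$r_i(x)s_i(x)\le\tau\qquad\text{and}\qquad\min\{r_i(x),s_i(x)\}\le\frac{1-b}2.$$

*In particular, $x$ is an $\varepsilon$-solution of $\mathcal R^S_\tau$.*

*Proof:* If $b>1/4$, the bound exceeds $2^m$ and we can call every vertex. So let $b\le1/4$. Start with $A=\mathcal V$ and repeat the following steps while $A\ne\emptyset$.

1. Apply Lemma 4.1 to the uniform measure on $A$, obtaining $\nu$.
2. Call $D=\bar\nu+[-b,b]^m$, obtaining $\theta$.
3. Delete from $A$ every $\xi$ with $\theta^T\xi>\theta^T\bar\nu-b\|\theta\|_1$.

By Lemma 2.1, the deleted set has $\nu$-measure at least $b/3$. It therefore contains at least a fraction $be^{-p}/3$ of $A$, and $A$ is empty after at most $\lceil3me^p/b\rceil$ calls.

The threshold in step 3 is $\min_D\theta^Tz$. By (2.2), every deleted vertex satisfies $v(\xi)\ge v_D$. In the round where an optimal vertex is deleted we have $v_D\le f^*$. So the best point returned has $f(x)\le f^*$.

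Every $z$ in a called box has $|z_i|\ge b$ for all but at most $\varepsilon m$ indices, and (2.1) gives the two inequalities. Each exceptional index contributes at most $1/4-\tau$ to the sum in (1.4). □

Theorems 3.2 and 4.2 together give the main result.

**Theorem 4.3.** *If $\sqrt b\le\varepsilon\le1/8$, then for all sufficiently large $m$,*

$$c\,\frac{1-4\tau}{\varepsilon}\le\frac1m\log N^S(m,\tau,\varepsilon)\le C\,\frac{1-4\tau}{\varepsilon}.$$

*For every $\tau\in(0,1/4)$ and all sufficiently large $m$,*

$$c\,(1-4\tau)^{3/4}\le\frac1m\log N^S(m,\tau,0)\le C\,(1-4\tau)^{1/2}.$$

### 4.3. Problem $\mathcal R^S_\tau$ with no tolerance

One might try to raise the lower bound by replacing the chains of Section 3.2 with a better measure. The next theorem shows that no measure gains more than a logarithmic factor in Lemma 3.1.

**Theorem 4.4.** *Let $0<b\le1/2$. For every probability measure $\mu$ on $\mathcal V$ there is a probability measure $\nu$ with $|\bar\nu_i|\ge b$ for all $i$ and*

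$$H(\nu|\mu)\le C\,b^{3/2}\log(1/b)\,m.$$

The proof is in Appendix A. The theorem bounds the average of $\log(\nu/\mu)$, whereas the algorithm of Theorem 4.2 needs a bound on its maximum. This is why it does not settle the worst case. For independent blocks, the law of large numbers removes the difficulty.

**Corollary 4.1.** *Let $0<b\le1/4$ and let $\mu_0$ be a probability measure on $\{-1,1\}^L$. Let $m=\ell L$, with $\ell$ sufficiently large in terms of $\mu_0$ and $b$. Consider a planted instance with an arbitrary known $K_0$ and with $\xi$ drawn from $\mu=\mu_0^{\otimes\ell}$. Then $m+1$ calls find a $0$-solution with probability at least*

$$\exp\big(-Cb^{3/2}\log(1/b)\,m\big).$$

For comparison, on the instances of Theorem 3.2 the success probability of $N$ calls is at most $(N+1)\exp(-cb^{3/2}m)$.

*Proof:* Apply Theorem 4.4 to $\mu_0$ with $2b$ in place of $b$, obtaining $\nu_0$. Let $\nu=\nu_0^{\otimes\ell}$. If $K_0$ meets the box $\bar\nu+[-b,b]^m$, any common point is a $0$-solution.

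Otherwise, some halfspace $T=\{w\mid\theta^Tw\ge\gamma\}$ contains the box and is disjoint from $K_0$. Lemma 2.1 gives $\nu(T)\ge b/3$. Put $p=\ell\,(H(\nu_0|\mu_0)+b^{3/2})$. By the law of large numbers, $\nu\{\log(\nu/\mu)>p\}\le b/6$ for large $\ell$. Hence $\mu(T)\ge be^{-p}/6$.

Suppose that $\xi\in T$. Then $\xi$ is the unique maximiser of $\theta^Tz$ on $K_\xi$. The maximum is one of at most $2^m$ known numbers. Bisection with the sets $\{z\in[-1,1]^m\mid\theta^Tz\ge t\}$ identifies it in $m$ calls, and one more call returns $\xi$. □

The staggered means in Section 3.2 make those instances asymmetric. Some asymmetry is necessary, as the next theorem shows. Its proof uses the polynomial dimension argument of [1, 4, 14].

**Theorem 4.5.** *Let $0<b\le1/5$ and $d=\lceil8\exp(1)\,b^2m\rceil$. On instances with $v(-z)=v(z)$ for all $z$, a $0$-solution can be found with $\lceil mb^{-2d}\rceil$ calls. At least $\frac14e^{mI(b)}-1$ calls are necessary on this class.*

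*Proof:* We again delete vertices from a set $A$. Let $E$ denote the uniform average over $A$. The polynomials of degree at most $d$, restricted to $A$, form a space of dimension

$$R\le\sum_{j\le d}\binom mj\le(8b^2)^{-d}.$$

The sum of the squares of an orthonormal basis has average $R$, so it is at most $R$ at some $y\in A$. By Cauchy–Schwarz, $q(y)^2\le R\,Eq^2$ for every such polynomial $q$.

Call $D=2by+[-b,b]^m$, whose points have $|z_i|\ge b$ for all $i$. Normalise the answer so that $\|\theta\|_1=1$, and put

$$\gamma=\min_D\theta^Tz=2b\,\theta^Ty-b\le b.$$

By (2.2) and symmetry, every vertex with $|\theta^T\xi|>\gamma$ has $v(\xi)\ge v_D$. Delete these vertices, and let $\delta$ be the fraction deleted.

If $\theta^Ty<1/2$, then $\gamma<0$ and $\delta=1$. Otherwise $q(\xi)=(\theta^T\xi)^d$ gives

$$4^{-d}\le R\,(b^{2d}+\delta),$$

so $\delta\ge(2^d-1)b^{2d}\ge b^{2d}$. The upper bound now follows as in Theorem 4.2.

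For the lower bound, repeat the proof of Theorem 3.1 with $\operatorname{conv}(K_0\cup\{\xi,-\xi\})$ in place of $K_\xi$. There $K_0=-K_0$, and the union bound in Lemma 3.1 doubles. □

### 4.4. The other schemes

We use the names of [7], and we keep the constraints defining $X$ in every scheme. Let $a=(1-b)/2$.

- On $X$, the scheme $\mathcal R^{\mathcal{LF}}$ with parameter $\sqrt\tau$ coincides with $\mathcal R^S_\tau$. All the results on $\mathcal R^S_\tau$ apply to it.
- The scheme $\mathcal R^{\mathcal{SK}}$ with parameter $a$ requires $\min\{r_i,s_i\}\le a$. On planted instances this is equivalent to $r_is_i\le\tau$. Hence Theorems 3.2, 4.2 and 4.3 hold for it, with $\varepsilon$ read as the allowed fraction of violated pairs.
- Consider $\mathcal Q_\tau$, the scheme $\mathcal R^{\mathcal K}$ with parameter $a$, and the scheme $\mathcal R^{\mathcal{SU}}$ with parameter less than $1$. On planted instances, each of their constraints implies $r_is_i\le\tau$. So Theorem 3.2 applies with the same reading of $\varepsilon$. We claim no upper bound for these three schemes.

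## 5. CONCLUSIONS

Schemes with the same local order of convergence can have exponentially different global costs. For convex data with $r+s\le e$, the aggregated scheme has the exact rate $I(\sqrt{1-4\tau})$, which vanishes linearly as $\tau\uparrow1/4$. The rate of the Scholtes scheme is larger by a factor of order $1/\varepsilon$ for tolerances between $(1-4\tau)^{1/4}$ and $1/8$. With no tolerance it is at least of order $(1-4\tau)^{3/4}$.

For smaller tolerances the worst-case order is not determined here. Theorem 4.4 suggests that it is $(1-4\tau)^{3/4}$, up to a logarithm. A version of that theorem with a pointwise bound on $\nu/\mu$ would prove this.

## A PROOF OF THEOREM 4.4

A sum of an odd number of signs is never zero. The same fact underlies the majority operations used in [2]. We exploit it by tilting $k$ independent samples together, so that they share the entropy cost.

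Let $k$ be the largest odd integer not exceeding $1/(2b)$, so that $k\ge1/(6b)$. On $\mathcal V^k$ put

$$\rho_0=\mu^{\otimes k},\qquad S=\xi^1+\dots+\xi^k.$$

Every coordinate $S_i$ is odd.

**Step 1: a negative moment.** We claim that

$$E_{\rho_0}|S_i|^{-1}\le\frac{C\log(2k)}{\sqrt k}.\tag{A1}$$

If $|\bar\mu_i|\le1/2$, the standard bound for binomial probabilities gives $\rho_0\{S_i=s\}\le C/\sqrt k$ for every $s$. Summing $1/|s|$ over the odd integers $s$ with $|s|\le k$ proves (A1).

If $|\bar\mu_i|>1/2$, Chebyshev's inequality gives $\rho_0\{|S_i|<k/4\}\le16/k$. Hence $E_{\rho_0}|S_i|^{-1}\le20/k$, and (A1) holds again.

**Step 2: the potential.** For a probability measure $\rho$ supported in the support of $\rho_0$, write $M_i=E_\rho S_i$ and $V_i=E_\rho S_i^2$. For $u\in[0,\infty)^m$ define

$$\Phi_i(\rho,u)=u_i+u_i^2\sqrt{1+M_i^2}-u_i^3V_i-2E_\rho|S_i|^{-1},$$

$$F(\rho,u)=6\sum_{i=1}^m\Phi_i(\rho,u)-H(\rho|\rho_0).$$

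For $w\ge0$ we have $w+\sqrt2w^2-w^3\le2$. Indeed, on $[0,\sqrt2]$ it holds that $w^2(\sqrt2-w)\le8\sqrt2/27<1/2$, and beyond $\sqrt2$ the polynomial decreases.

Jensen's inequality and $|S_i|\ge1$ give $\sqrt{1+M_i^2}\le\sqrt2\,E_\rho|S_i|$. With $w=u_i|S_i|$ we conclude that

$$\Phi_i(\rho,u)\le E_\rho\,\frac{w+\sqrt2w^2-w^3-2}{|S_i|}\le0.$$

Since $V_i\ge1$ and $|M_i|\le k$, the function $F$ tends to $-\infty$ as $\|u\|\to\infty$, uniformly in $\rho$. So it has a maximiser $(\rho,u)$. By (A1),

$$H(\rho|\rho_0)\le-F(\rho,u)\le-F(\rho_0,0)\le\frac{Cm\log(2k)}{\sqrt k}.\tag{A2}$$

**Step 3: every coordinate is biased.** Fix $i$. The derivative of $\Phi_i$ with respect to $u_i$ is positive at $u_i=0$. Hence $u_i>0$ at the maximiser, and stationarity gives

$$3u_i^2V_i=1+2u_i\sqrt{1+M_i^2}\ge1.\tag{A3}$$

Let $\sigma^2=V_i-M_i^2$. Keep $u$ fixed and consider $\rho_t=(1+t(S_i-M_i))\rho$ for small $|t|$. All expectations are affine in $t$, so every $\Phi_j(\rho_t,u)$ is convex in $t$. Moreover, $E_{\rho_t}S_i=M_i+t\sigma^2$. By (2.4), the second order condition at $t=0$ implies

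$$\frac{6u_i^2\sigma^4}{(1+M_i^2)^{3/2}}\le\sigma^2.\tag{A4}$$

Suppose that $|M_i|<1/2$. As $V_i\ge1$, we have $\sigma^2\ge3V_i/4>0$. Then (A3) and (A4) give

$$\frac32\le6u_i^2\sigma^2\le\Big(\frac54\Big)^{3/2}<\frac32,$$

a contradiction. Thus $|M_i|\ge1/2$ for every $i$.

**Step 4: return to one sample.** Let $\nu$ be the average of the $k$ marginals of $\rho$. Then $|\bar\nu_i|=|M_i|/k\ge1/(2k)\ge b$ for all $i$. Convexity, superadditivity and (A2) yield

$$H(\nu|\mu)\le\frac{H(\rho|\rho_0)}k\le\frac{Cm\log(2k)}{k^{3/2}}\le C\,b^{3/2}\log(1/b)\,m.\qquad\square$$
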